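# A Simple Perceptron that Memorizes Exceptions: Minimum Error Learning of a Wide Reversed Wedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a simple perceptron with $N$ weights that minimizes the number of errors on $P=\alpha N$ examples. Inputs are uniform on the sphere, $N,\alpha\to\infty$, and $\log P=o(N)$. The teacher is a reversed wedge whose fixed, finite width $a$ is large enough that its own weight vector is the unique best student. For $P\ll N^{3/2}$ we prove that every minimizer has excess generalization error $(1+o(1))/\alpha$, so no choice among minimizers improves the learning curve. The same law holds for a general class of teachers that are reliable near the decision boundary. For the wedge, the law ends in a sequence of sharp transitions at $P_k=\pi N^{3/2}/(a\sqrt{3k})$, $k=1,2,\ldots$. Between $P_{k+1}$ and $P_k$, every minimizer memorizes exactly $k$ of the reversed examples. We find the resulting discontinuous learning curves of the best minimizer and of the most stable one. Requiring a small stability brings the coefficient of $1/\alpha$ arbitrarily close to $c_*\simeq0.5005$.

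## 1 Introduction

A student who cannot represent the teacher's rule can still try to make as few mistakes as possible on the examples. The learning curve of this strategy is hard to determine, because the number of mistakes is not convex in the weights and its minimum is not zero. Most predictions come from the replica method [1–4].

We consider the model of Inoue, Nishimori and Kabashima [1]. The input $\mathbf x$ is uniform on the unit sphere of $\mathbb R^N$. Teacher and student have unit weight vectors $\mathbf J^0$ and $\mathbf J$, with fields $v=\sqrt N\,\mathbf J^0\cdot\mathbf x$ and $u=\sqrt N\,\mathbf J\cdot\mathbf x$. The student answers $\operatorname{sign}(u)$ and the teacher answers
$$T_a(v)=\operatorname{sign}[v(a-v)(a+v)].$$
The generalization error $\epsilon_g(\mathbf J)$ is the probability that they disagree, and $\epsilon_{\min}$ is its minimum over $\mathbf J$.

As $N\to\infty$, $\epsilon_g$ tends to a function $E(R)$ of the overlap $R=\mathbf J\cdot\mathbf J^0$. We call the wedge *wide* if $a<\infty$ and $R=1$ is the only global minimum of $E(R)$. This is the range $a>a_{c2}\simeq0.80$ of [1]. There the replica symmetric calculation predicts $\epsilon_g-\epsilon_{\min}\sim\alpha^{-1}$, against $0.624\,\alpha^{-1}$ for the learnable teacher $a=\infty$.

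We ask how far this learning curve can be improved. The answer depends on the examples with $|v|>a$. They lie far from the optimal decision boundary and would seem irrelevant to its position. In high dimension, however, a very small rotation of $\mathbf J$ can fit a few of them, and the minimum error algorithm is obliged to fit as many as it profitably can.

Section 2 describes the resulting learning curves, and Section 3 proves them. Section 4 treats the effect of stability.

## 2 Off-line learning

Throughout, $N\to\infty$, $\alpha=P/N\to\infty$ and $\log P=o(N)$. Since $\alpha$ may grow arbitrarily slowly, the results include the usual limit of large $N$ followed by large $\alpha$. We write "w.h.p." for "with probability tending to one". Limits of random quantities are in probability.

We allow a more general teacher, whose label $y$ equals $-\operatorname{sign}(v)$ with probability $\eta(v)$ and $\operatorname{sign}(v)$ otherwise. The function $\eta$ may depend on $N$. Examples with $y=-\operatorname{sign}(v)$ are *exceptions*, and the others are *regular*. With $\theta$ the angle between $\mathbf J$ and $\mathbf J^0$, we use three conditions.

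- **(A1)** $\sup_{|v|\le\delta_N}\eta(v)\to0$ whenever $\delta_N\to0$.
- **(A2)** For each $\delta>0$, $\liminf_N\inf_{\theta\ge\delta}[\epsilon_g(\mathbf J)-\epsilon_g(\mathbf J^0)]>0$.
- **(A3)** For some constant $A$, $\alpha^3\,\mathbb E[v^2\eta(v);|v|\le A]\to\infty$.

A wide wedge has $\eta(v)=\mathbf 1_{|v|>a}$ and satisfies all three. For (A2), two-dimensional projections of $\sqrt N\mathbf x$ become Gaussian in total variation, so $\epsilon_g$ converges uniformly to the continuous function $E(R)$. Uniform output noise with $\alpha^{-3}\ll\eta\ll1$ also satisfies the conditions.

Given $P$ independent examples, let $\mathcal X$ be the set of exceptions and put
$$U_\gamma(\mathbf J)=\#\{i:y_iu_i\le\gamma/\alpha\},\qquad c(\mathbf J)=\alpha\,[\epsilon_g(\mathbf J)-\epsilon_{\min}].$$
A *minimizer* is a vector minimizing the number of errors $U_0$. Note that $U_0(\mathbf J^0)=|\mathcal X|$.

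**Theorem 1.** *Assume (A1)–(A3) and $P=o(N^{3/2})$. Then $c(\mathbf J)\to1$, uniformly over all minimizers.*

For the wedge, the rest of the learning curve is governed by
$$\kappa=\frac{\pi^2N^3}{3a^2P^2}.$$

**Theorem 2.** *Let the teacher be a fixed wide wedge, and suppose $\kappa\to\kappa_0$.*

- ***Case $\kappa_0=\infty$.*** *We have $\min U_0=|\mathcal X|-(1+o(1))\kappa$, and $c(\mathbf J)\to1$ uniformly over the minimizers.*

- ***Case $k<\kappa_0<k+1$, with $k\ge1$ an integer.*** *W.h.p. every minimizer fits all regular examples and exactly $k$ exceptions. Let $c_-\in(0,1)$ and $c_+\in(1,3/2)$ solve*
$$3c^2-2c^3=k/\kappa_0. \tag{1}$$
*Over the minimizers, $\inf c(\mathbf J)\to c_-$ and $\sup c(\mathbf J)\le c_++o(1)$. The set of minimizers has $(p+o(1))P^k/k!$ connected components, where*
$$p=\Pr\Big(\min_{j\le k}|w_j|>a,\ \sum_{j\le k}w_j^2<\kappa_0a^2\Big)>0$$
*for independent standard normal $w_j$.*

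- ***Case $0\le\kappa_0<1$.*** *W.h.p. the set of minimizers is exactly $\{\mathbf J:u_iv_i>0\text{ for all }i\}$, the version space of the learnable teacher on the same inputs.*

The transitions occur at $\kappa=k$, that is, at $P_k=\pi N^{3/2}/(a\sqrt{3k})$. Just below $P_k$, both roots of (1) are close to $1$, so all minimizers have nearly the same error. Just above $P_k$, one exception is given up and the error of the best minimizer drops discontinuously. This scale cannot be seen if $N\to\infty$ is taken at fixed $\alpha$.

Watkin and Rau [3] studied the model for $\alpha$ of order one. The large-$\alpha$ prediction is due to [1,2], and a formal expansion of their replica symmetric free energy gives the coefficient in Theorem 1. That saddle point is unstable [2], so its exactness was not assured.

General risk bounds give the order $1/\alpha$ up to a logarithm [5]. Rigorous exact asymptotics are known for separability, convex training and Bayesian inference [6–10], none of which covers the minimizers of $U_0$ on nonseparable data. To our knowledge, Theorem 1 has not been proved before, and the transitions of Theorem 2 have not been predicted.

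Two constants below have earlier counterparts. When the right side of (1) vanishes, the upper root is the worst-student coefficient $3/2$ of Engel and Van den Broeck [11]. The constant $\pi^2/3$ corresponds to Kabluchko's asymptotic count $\sqrt{2\pi/3}\,N^{3/2}$ of the facets of a Poisson zero cell [12].

## 3 Memorization of exceptions

We assume (A1) and (A2) in this section. We will show that the student has a fixed budget for fitting exceptions, and that the price of an exception is proportional to $v^2$.

### 3.1 Neighbourhood of the teacher

For $\theta\to0$,
$$\epsilon_g(\mathbf J)-\epsilon_g(\mathbf J^0)=\frac\theta\pi-2\,\mathbb E[\eta(v);uv<0]=(1+o(1))\frac\theta\pi. \tag{2}$$
Indeed, the region $|v|\le\theta^{1/4}$ contributes $o(\theta)$ to the expectation by (A1). Outside it, $uv<0$ requires a transverse field of variance one to exceed $\theta^{1/4}/\tan\theta$ in size. This has probability $O(\theta^{3/2})$. By (2) and (A2), $\epsilon_{\min}=\epsilon_g(\mathbf J^0)$ for large $N$.

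For $\theta<\pi/2$ write $\mathbf J\propto\mathbf J^0+\xi/\alpha$, where $\xi\in(\mathbf J^0)^\perp\cong\mathbb R^n$ and $n=N-1$. Put $t=|\xi|=\alpha\tan\theta$. For bounded $t$, (2) gives
$$c(\mathbf J)=t/\pi+o(1). \tag{3}$$

The transverse direction of $-\operatorname{sign}(v_i)\mathbf x_i$ is uniform and independent of $(v_i,y_i)$. We represent it as $z_i/|z_i|$, where the $z_i$ are independent standard Gaussian vectors in $\mathbb R^n$, independent of all $(v_j,y_j)$. Then
$$\alpha\operatorname{sign}(v_i)u_i=\frac{m_i-\lambda_i\,z_i\cdot\xi}{\sqrt{1+t^2/\alpha^2}},\qquad m_i=\alpha|v_i|,\quad\lambda_i=\frac{\sqrt{N-v_i^2}}{|z_i|}. \tag{4}$$
Any fixed deviation of $\lambda_i$ from $1$ has probability $e^{-\Omega(N)}$. Since $\log P=o(N)$, we have $\max_i|\lambda_i-1|\to0$.

Let $S(\mathbf J)=\{i\in\mathcal X:y_iu_i>0\}$ be the set of exceptions that $\mathbf J$ fits. Define the *weight* of a set $S\subset\mathcal X$ by
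$$W(S)=\frac1N\sum_{i\in S}m_i^2,$$
and put $\mathcal S_K=\{S\subset\mathcal X:W(S)\le K\}$ and $\rho=\sqrt{2/\pi}$.

**Lemma 1.** *For each bounded integrable $h\ge0$ on $[0,\infty)$,*
$$\frac1N\sum_{i\notin\mathcal X}h(m_i)\to\rho\int_0^\infty h(m)\,dm,\qquad\frac1N\sum_{i\in\mathcal X}h(m_i)\to0.$$
*For fixed $K$, the family $\mathcal S_K$ has $e^{o(N)}$ members, and their sizes are uniformly $o(N)$.*

*Proof.* The density $p_N$ of $|v|$ is at most $\rho$, and $p_N(v_N)\to\rho$ whenever $v_N\to0$. The points $m_i$ have intensity $Np_N(m/\alpha)$. Dominated convergence and (A1) give the limits of the means, and both variances are $O(1/N)$.

For every fixed $\beta>0$,
$$|\mathcal S_K|\le e^{\beta KN}\prod_{i\in\mathcal X}(1+e^{-\beta m_i^2})\le e^{\beta KN+o(N)}.$$
Let $\beta\downarrow0$. Finally, $\mathcal S_K$ is closed under taking subsets, so each member satisfies $2^{|S|}\le|\mathcal S_K|$. ∎

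We use the following standard facts [13].

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/2L^2}$. The same holds for the lower tail.
- For a standard Gaussian $M\times n$ matrix $Z$ and a diagonal matrix $D$, $\mathbb E\|DZ\|\le\|D\|_F+\|D\|\sqrt n$. If $M\le n$, the mean of the least singular value of $Z$ is at least $\sqrt n-\sqrt M$.
- For a class of VC dimension at most $N$ and $M\ge C_\delta N$ independent samples, all empirical frequencies are within $\delta$ of their probabilities, except with probability $e^{-\Omega_\delta(M)}$.

**Lemma 2.** *There is a constant $T_0$ such that, w.h.p., every $\mathbf J$ with $U_0(\mathbf J)\le|\mathcal X|$ has $\theta<\pi/2$ and $t\le T_0$. Moreover, $|S(\mathbf J)|=o(N)$ uniformly over these vectors.*

*Proof.* The VC bound shows that these vectors satisfy $\epsilon_g(\mathbf J)\le\epsilon_g(\mathbf J^0)+o(1)$. By (A2), there is a deterministic $\delta_N\to0$, with $\delta_N\alpha\to\infty$, such that w.h.p. they all have $\theta<\pi/2$ and $t\le\delta_N\alpha$. We also have $1/2\le\lambda_i\le2$ for all $i$, w.h.p.

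Fix $K\ge1$, and let $T$ run over the powers of two in $[1,2\delta_N\alpha]$. Each estimate below fails with probability $e^{-\Omega_K(TN)}$, so w.h.p. they hold for all $T$ together.

*Exceptions gained.* By (A1), the mean number of exceptions with $m_i\le KT$ is $o(TN)$, uniformly in $T$. By Chernoff's bound there are at most $TN/K$ of them.

For the examples with $m_i>KT$, let $Z$ have rows $z_i$ and let $D=\operatorname{diag}(T/m_i)$. Then $\|D\|\le1/K$. Also, $\|D\|_F^2$ is a sum of independent terms in $[0,1]$ with mean at most $\rho TN/K$, so it is at most $TN/K$. Hence
$$\|DZ\|\le\sqrt{TN/K}+\frac{\sqrt n+\sqrt{TN}}K\le3\sqrt{TN/K}.$$
A fitted exception has $z_i\cdot\xi>m_i/2$. If $t\le T$, at most $4|DZ\xi|^2/T^2\le36TN/K$ of these examples can satisfy that inequality. Thus
$$|S(\mathbf J)|\le37\,TN/K\qquad(t\le T). \tag{5}$$

*Regular examples lost.* At least $TN/6$ regular examples have $m_i\le T/4$, since $\rho/4>1/6$. A standard normal variable exceeds $1$ with probability greater than $0.15$. Let $T_0$ be a sufficiently large absolute power of two. For $T\ge T_0$, the VC bound shows that, for every unit vector $e$, at least one tenth of these examples have $z_i\cdot e>1$. By (4), a student with $T/2<t\le T$ therefore misclassifies at least $TN/60$ regular examples.

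With $K=2400$ this loss exceeds the gain (5), which excludes $t>T_0$. Applying (5) with $T=T_0$ and arbitrarily large $K$ proves the last assertion. ∎

### 3.2 Gaussian constraints

We use Gordon's inequality [14] in the following form (see [7]). Let $p$ and $q$ range over compact sets, let $\psi$ be continuous, and let $Z,g_0,h,h'$ have independent standard normal entries. Then
$$\mathbb E\min_p\max_q\big[q\cdot Zp+|p||q|g_0+\psi(p,q)\big]\ \ge\ \mathbb E\min_p\max_q\big[|q|\,h\cdot p+|p|\,h'\cdot q+\psi(p,q)\big]. \tag{6}$$
Applying it to both a feasibility problem and its dual is a known method [6,7]. Write $Dw=\phi(w)\,dw$ for the standard normal measure, and $(\cdot)_+$ for the coordinatewise positive part.

**Lemma 3.** *Let $g\in\mathbb R^M$ and $Z\in\mathbb R^{M\times d}$ be independent and standard Gaussian. Fix $\ell\in\mathbb R^M$, $\mu\in\mathbb R$, $s\ge0$ and $r>0$, and put*
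$$t^2=\mu^2+s^2>0,\qquad\Lambda^2=\sum_i\int Dw\,(tw-\ell_i)_+^2.$$
*Each of the following holds with probability at least $1-e^{-r^2/2t^2}$.*

*(a)* $\displaystyle\min_{|\zeta|=s}|(\mu g+Z\zeta-\ell)_+|\ge\Lambda-s\sqrt d-2t-r$.

*(b) If $s\sqrt{d-1}\ge\Lambda+r$, some $\zeta$ with $|\zeta|\le s$ satisfies $\mu g+Z\zeta<\ell$ in every coordinate.*

*Proof.* The quantity in (a) equals
$$X=\min_{|\zeta|=s}\ \max_{q\ge0,\,|q|\le1}q\cdot(\mu g+Z\zeta-\ell).$$
Apply (6) conditionally on $g$. The term containing $g_0$ adds at most $s$ to the mean, and $\mu g+sh'$ has the law of $tg$. Therefore
$$\mathbb EX+s\ge\mathbb E|(tg-\ell)_+|-s\sqrt d.$$
The variable $|(tg-\ell)_+|$ has second moment $\Lambda^2$ and, by the Gaussian Poincaré inequality, variance at most $t^2$. Its mean is thus at least $\Lambda-t$. Since $X$ is $t$-Lipschitz in $(g,Z)$, (a) follows.

For (b), put
$$Y=\min_{p\ge0,\,|p|=1}\ \max_{|\zeta|=s}p\cdot(\ell-\mu g-Z\zeta).$$
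Here the extra term in (6) is $sg_0$, of mean zero. We obtain $\mathbb EY\ge s\sqrt{d-1}-\Lambda\ge r$. The variable $Y$ is also $t$-Lipschitz, so it is positive with the stated probability.

If the compact convex set $\{\ell-\mu g-Z\zeta:|\zeta|\le s\}$ missed the open positive orthant, a separating vector $p\ge0$ would give $Y\le0$. This proves (b). ∎

### 3.3 The budget of the student

For $t,\gamma\ge0$ define
$$G(t,\gamma)=\rho\int_0^\infty dm\int Dw\,(tw+\gamma-m)_+^2=\frac\rho3\int Dw\,(tw+\gamma)_+^3,$$
$$F(t,\gamma)=t^2-G(t,\gamma).$$
The next result says that, out of the squared length $t^2$, an amount $G$ is needed to respect the regular examples. The remainder $F$ can be spent on exceptions.

**Proposition.** *Fix $\gamma\ge0$ and $\tau>0$.*

*(i) W.h.p. every $\mathbf J$ with $U_\gamma(\mathbf J)\le|\mathcal X|$ has $t\le T_0$ and*
$$W(S(\mathbf J))\le F(t,\gamma)+\tau.$$

*(ii) Fix $t>0$. W.h.p., for every $S\subset\mathcal X$ with $W(S)\le F(t,\gamma)-\tau$, some student with $|\xi|\le t$ has $y_iu_i>\gamma/\alpha$ on $S$ and on all regular examples.*

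*Proof.* We condition on all $(v_i,y_i)$, in the event where the required estimates from Lemma 1 hold. The $z_i$ remain independent Gaussians. Below, $\delta>0$ is a small constant, chosen in terms of $\tau,\gamma,T_0$ and, in (ii), $t$.

**Proof of (i).** Since $U_0\le U_\gamma$, Lemma 2 applies.

*Step 1: the fitted exceptions determine one direction.* For nonempty $S\subset\mathcal X$, let $e_S$ be the direction of $\sum_{i\in S}m_iz_i$. Let $e_\emptyset$ be any fixed unit vector. The squared length of the sum is $NW(S)$ times a $\chi^2_n$ variable.

Put $K=3T_0^2$. By Lemma 1 and a union bound, w.h.p. this length is at most $(1+\delta)N\sqrt{W(S)}$ for all $S\in\mathcal S_K$. By (4), a fitted exception has $z_i\cdot\xi\ge(1-\delta)m_i$. Hence
$$|e_S\cdot\xi|\ge\frac{1-\delta}{1+\delta}\sqrt{W(S)}\qquad(S\in\mathcal S_K,\ S\subset S(\mathbf J)). \tag{7}$$
In particular, every such $S$ has $W(S)\le2T_0^2$.

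A single fitted exception has weight at most $T_0^2$, since $m_i<\lambda_i|z_i|t\le\sqrt N\,T_0$. Add the elements of $S(\mathbf J)$ one at a time. Each addition produces a set in $\mathcal S_K$, whose weight is then at most $2T_0^2$ by (7). Thus $S(\mathbf J)\in\mathcal S_K$, and (7) holds for $S=S(\mathbf J)$.

*Step 2: the regular examples limit progress in that direction.* Let $I$ be the set of regular examples with $m_i\le L$, and put $\ell_i=(1+\delta)m_i-(1-\delta)\gamma$. Choose $L$ large and $\delta$ small so that
$$\widetilde G(t):=\rho\int_0^L dm\int Dw\,\big(tw+(1-\delta)\gamma-(1+\delta)m\big)_+^2\ge G(t,\gamma)-\tau/2$$
for all $t\le T_0$. W.h.p. $|I|\le LN$.

The inequality $U_\gamma(\mathbf J)\le|\mathcal X|$ implies that at most $|S(\mathbf J)|$ regular examples have $y_iu_i\le\gamma/\alpha$. By Lemma 2, this number is w.h.p. at most $\delta'_NN$ for a deterministic $\delta'_N\to0$. By (4), there is therefore a set $I_0\subset I$ of at most that size such that
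$$z_i\cdot\xi\le\ell_i\qquad(i\in I\setminus I_0). \tag{8}$$
There are only $e^{o(N)}$ possible pairs $(S,I_0)$ with $S\in\mathcal S_K$.

Fix such a pair. Let $Z$ have rows $z_i$, $i\in I\setminus I_0$, and put
$$X(\mu,s)=\min\big\{|(Z(\mu e_S+\zeta)-\ell)_+|:\ \zeta\perp e_S,\ |\zeta|=s\big\}.$$
The vector $e_S$ depends only on exceptions and is independent of $Z$. Lemma 3(a) thus applies. By Lemma 1, $\Lambda^2/N\to\widetilde G(t)$ with $t^2=\mu^2+s^2$, since removing $I_0$ deletes only $o(N)$ bounded terms.

Taking $r$ to be a small multiple of $\sqrt N$ gives failure probability $e^{-\Omega(N)}$. We may take a union bound over all pairs $(S,I_0)$ and any fixed finite grid of values $(\mu,s)$. Each function $X$ is Lipschitz in $(\mu,s)$, with constant at most the norm of the matrix $(z_i)_{i\in I}$. This norm is $O(\sqrt N)$ w.h.p. Refining the grid gives
$$X(\mu,s)/\sqrt N\ge\sqrt{\widetilde G(t)}-s-o(1),$$
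uniformly in $(S,I_0)$ and in $t\le T_0$.

For our student take $S=S(\mathbf J)$, $\mu=e_S\cdot\xi$ and $s^2=t^2-\mu^2$. Then $X(\mu,s)=0$ by (8), so
$$\mu^2\le F(t,\gamma)+\tau/2+o(1).$$
Together with (7), this proves (i) for small $\delta$.

**Proof of (ii).** The sets in question belong to $\mathcal S_{t^2}$. By Lemma 1, it suffices to treat one of them with failure probability $e^{-\Omega(N)}$, uniformly in the set, and we have $|S|=o(N)$. By (4) and $\max_i|\lambda_i-1|\to0$, it is enough to find $|\xi|\le t$ with
$$z_i\cdot\xi=(1+\delta)(m_i+\gamma)\quad(i\in S),$$
$$z_i\cdot\xi<\ell_i:=(1-\delta)m_i-(1+\delta)\gamma\quad(i\notin\mathcal X).$$

Let $\xi_0$ be the shortest solution of the equations, with $\xi_0=0$ if $S$ is empty. Their matrix has least singular value at least $(1-\delta)\sqrt N$, except with probability $e^{-\Omega(N)}$. Hence, for small $\delta$ and large $N$,
$$\mu^2:=|\xi_0|^2\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\Big(\sqrt{W(S)}+\gamma\sqrt{|S|/N}\Big)^2\le W(S)+\tau/4.$$
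Put $s^2=t^2-\mu^2$, so that $s^2\ge G(t,\gamma)+3\tau/4$.

We seek $\xi=\xi_0+\zeta$, with $\zeta$ orthogonal to all $z_i$, $i\in S$. Conditionally on those vectors, the inequalities have the form in Lemma 3(b), with $d=n-|S|=N-o(N)$. Lemma 1 gives $\Lambda^2/N\le G(t,\gamma)+\tau/2$ for small $\delta$ and large $N$. Thus Lemma 3(b) applies with $r$ proportional to $\sqrt N$. It supplies $\zeta$ with $|\zeta|\le s$, and then $|\xi|^2=\mu^2+|\zeta|^2\le t^2$. ∎

### 3.4 Learning curves

Since $\int Dw\,w_+^3=\rho$, we have
$$F(\pi c,0)=\frac{\pi^2}3(3c^2-2c^3). \tag{9}$$
On $c\ge0$ this has its unique maximum $\pi^2/3$ at $c=1$. Let $S_j$ consist of the $j$ lightest exceptions.

*Proof of Theorem 1.* Each exception with $|v_i|\le A$ has weight at most $A^2\alpha^2/N\to0$. By (A3), their total weight has mean tending to infinity. Its variance is eventually smaller than its mean, so the total weight itself tends to infinity. For small fixed $\tau>0$, there is therefore w.h.p. an index $j$ with
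$$\pi^2/3-2\tau\le W(S_j)\le\pi^2/3-\tau.$$

Part (ii), with $t=\pi$ and $\gamma=0$, gives $\min U_0\le|\mathcal X|-j$. Every minimizer then fits at least $j$ exceptions, so $W(S(\mathbf J))\ge W(S_j)$. Part (i) yields $F(t,0)\ge\pi^2/3-3\tau$. Letting $\tau\downarrow0$ and using (9) and (3) proves the theorem. ∎

*Proof of Theorem 2.* Every exception has weight at least $a^2\alpha^2/N=\pi^2/(3\kappa)$. By (i) and (9), every minimizer satisfies
$$|S(\mathbf J)|\le(1+o(1))\kappa. \tag{10}$$
For each $\delta>0$, a positive fraction of the examples have $a<|v_i|<a+\delta$, whereas $\kappa+1=o(P)$. Hence
$$W(S_j)=(1+o(1))\frac{\pi^2j}{3\kappa}\qquad(j\le\kappa+1). \tag{11}$$

If $\kappa_0=\infty$, apply (ii) to $S_j$ with $j=\lfloor(1-\tau)\kappa\rfloor$. Together with (10), this gives the value of $\min U_0$. The statement about $c$ is Theorem 1.

In the other cases put $k=\lfloor\kappa_0\rfloor$. By (10), a minimizer fits at most $k$ exceptions. By (11) and (ii), some student fits $S_k$ and all regular examples. Thus $\min U_0=|\mathcal X|-k$, and every minimizer fits exactly $k$ exceptions and all regular examples.

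If $k=0$, the minimizers are precisely the vectors fitting all regular examples. They form an open set, on which $u_iv_i\ge0$ for every exception. Openness makes these inequalities strict, which proves the third case.

Now let $k\ge1$. Part (i) gives $F(t,0)\ge\pi^2k/(3\kappa_0)-o(1)$ for every minimizer. By (9) and (3), this places $c(\mathbf J)$ in $[c_--o(1),c_++o(1)]$. Conversely, for each $c\in(c_-,1]$, part (ii) applied to $S_k$ produces a minimizer with $t\le\pi c$. Hence $\inf c(\mathbf J)\to c_-$.

Finally, for a $k$-element set $S\subset\mathcal X$, the vectors fitting $S$ and all regular examples form the intersection of the sphere with an open convex cone. These sets are disjoint, and the nonempty ones are the components of the set of minimizers. By the Proposition, such a set is nonempty if $W(S)\le\pi^2/3-\tau$ and empty if $W(S)>\pi^2/3+\tau$. Here
$$W(S)=\frac{\pi^2}{3\kappa a^2}\sum_{i\in S}v_i^2.$$
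The fraction of all $k$-element sets of examples that consist of exceptions and lie below either threshold has variance $O(1/P)$. Its mean tends to $p$ as $N\to\infty$ and then $\tau\downarrow0$. This gives the number of components. ∎

## 4 Optimization of stability

The best minimizer in Theorem 2 is defined by its generalization error, which the student cannot observe. We now consider two rules that use only the examples.

The first selects a *most stable minimizer*: among the minimizers, it maximizes the least value of $y_iu_i$ over the fitted examples. The second minimizes $U_\gamma$ for a fixed $\gamma>0$. This is the Gardner–Derrida cost [15] with stability $\gamma/\alpha$.

Gaussian integration by parts gives
$$\partial_tF(t,\gamma)=2t\Big[1-\rho\int Dw\,(tw+\gamma)_+\Big].$$
The integral increases strictly with $t$, from $\gamma$ to infinity. For $0\le\gamma<1/\rho$, the function $F(\cdot,\gamma)$ therefore has a unique maximum point $t(\gamma)>0$, which decreases strictly with $\gamma$. The maximum value $B(\gamma)$ is continuous and decreases strictly from $\pi^2/3$ to a negative number.

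For $0\le f\le1$, define $\gamma_f$ and $C(f)$ by
$$B(\gamma_f)=\pi^2f/3,\qquad C(f)=t(\gamma_f)/\pi.$$
Then $C$ is continuous and strictly increasing, with $C(1)=1$. Put $c_*=C(0)$.

To evaluate $C$, set $b=\gamma/t$ and $M(b)=\int Dw\,(w+b)_+$. The identity $\int Dw\,(w+b)_+^3=(b^2+3)M(b)-\phi(b)$ gives
$$C=\frac1{\sqrt{2\pi}\,M(b)},\qquad f=C^2\Big[\frac{\phi(b)}{M(b)}-b^2\Big].$$
At $f=0$ we find $b\simeq0.639$, $\gamma_0\simeq1.004$ and $c_*\simeq0.5005$. This is the known coefficient of the maximally stable perceptron for a learnable rule [4,16].

**Theorem 3.** *(a) In the second and third cases of Theorem 2, a most stable minimizer satisfies $c(\mathbf J)\to C(f)$. Here $f=k/\kappa_0$ in the second case and $f=0$ in the third.*

*(b) For each $\tau>0$ there is a constant $\gamma>0$, independent of the teacher, with the following property. Under (A1) and (A2), w.h.p. every vector minimizing $U_\gamma$ has $|c(\mathbf J)-c_*|\le\tau$.*

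*Proof.* (a) Fix $0<\gamma<\gamma_f$. We have $W(S_k)\to B(\gamma_f)<B(\gamma)$, with $k=0$ in the third case. Part (ii) of the Proposition produces a minimizer whose fitted examples all satisfy $y_iu_i>\gamma/\alpha$.

A most stable minimizer has the same property, so for it $U_\gamma=U_0\le|\mathcal X|$. It fits $k$ exceptions, and part (i) gives
$$F(t,\gamma)\ge B(\gamma_f)-o(1),\qquad t\le T_0.$$
Let $\gamma\uparrow\gamma_f$. The function $F$ is uniformly continuous on compact sets, and $F(\cdot,\gamma_f)$ has a unique maximum point. Hence $t\to t(\gamma_f)$, and (3) gives the claim.

(b) For $\gamma<\gamma_0$, part (ii) with $S=\emptyset$ gives $\min U_\gamma\le|\mathcal X|$. By (i), every vector minimizing $U_\gamma$ has $t\le T_0$ and $F(t,\gamma)\ge-o(1)$. As $\gamma\uparrow\gamma_0$, the set $\{t:F(t,\gamma)\ge0\}$ shrinks to the point $\pi c_*$. Choose $\gamma$ close enough to $\gamma_0$ and use (3). ∎

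The learning curve of the most stable minimizer is therefore discontinuous at every $P_k$. Its coefficient rises to $1$ and then falls to $C(1-1/k)$. The last two jumps end at $C(1/2)\simeq0.81$ and at $c_*$.

The algorithm analysed in [1] draws a minimizer uniformly. Its coefficient is close to $1$ just below $P_1$, by Theorem 2. The next statement shows that it also drops there.

**Corollary.** *For a wide wedge with $\kappa_0<1$, a uniformly drawn minimizer satisfies*
$$\limsup\mathbb E\min\{c(\mathbf J),2\}\le\sqrt2\,c_*<0.71.$$

*Proof.* By rotation invariance we may draw $\mathbf J^0$ uniformly. By Theorem 2 we may draw $\mathbf J$ from the version space of the labels $\operatorname{sign}(v_i)$. Given the inputs and these labels, $\mathbf J$ and $\mathbf J^0$ are independent and uniform on that space.

Let $\widehat{\mathbf J}$ be its most stable vector. The proof of Theorem 3(a), with $\eta=0$ and $k=0$, gives $\alpha|\mathbf J^0-\widehat{\mathbf J}|\to\pi c_*$. By symmetry the same holds for $\mathbf J$.

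Replace each of $\alpha(\mathbf J-\widehat{\mathbf J})$ and $\alpha(\mathbf J^0-\widehat{\mathbf J})$ by zero if its length exceeds $\pi$. W.h.p. neither is changed. The resulting vectors are conditionally independent with the same law, so their mean inner product is nonnegative. Their mean squared distance is thus at most $2\pi^2c_*^2+o(1)$. Equation (3) and the Cauchy–Schwarz inequality finish the proof. ∎

## 5 Remarks

For a wide wedge and $N\ll P\ll N^{3/2}$, the learning curve $1/\alpha$ cannot be improved by any rule that minimizes the number of errors. Such a rule gains about $\kappa$ examples over the optimal student, a fraction $\pi^2/(3a^2\alpha^3)$ of the training set. In exchange, its excess generalization error is nearly twice that obtainable with a small required stability. For $P$ beyond $P_1$ no such gain is possible, and the minimizers are exactly those of the learnable problem.

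The proof uses only convex feasibility estimates because the sets of examples that a minimizer can gain or lose number $e^{o(N)}$. This suggests why a replica symmetric calculation gives the right leading term even though it is unstable.

Several questions remain. Between the transitions we have only bounded the error of a uniformly drawn minimizer, and we have not shown that $c_+$ is attained. We do not claim that $c_*$ is optimal among all students; one who knows $a$ can also use the boundaries at $v=\pm a$. Fixed $\alpha$ and wedges with $a\le a_{c2}$ are outside the present results.
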